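\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Projecting onto intersections of finitely many halfspaces and
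hyperplanes:\\ a criterion for best approximation and sharp error constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cyclic projections onto halfspaces and hyperplanes converge to a point of the
intersection, but not always to the nearest one. Ouyang analyzed the case of two
sets and left the extension to finitely many sets open. For every irredundant
system, processed in any fixed order, we give an explicit necessary and sufficient
condition for the limit to be the nearest point from every starting point. When
the normals have pairwise nonpositive inner products, we determine the worst-case
error of every finite product of halfspace projections. For linearly independent
normals it equals the worst-case error for the bounding hyperplanes. We obtain
corresponding sharp constants for mixed systems; for two sets they replace the
known factor $\gamma^{k}$ by $\gamma^{2k-1}$. If redundant halfspaces are allowed,
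deciding whether the limit is always the nearest point is coNP-complete.
\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \text{$\HH$ is a real Hilbert space}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$.
We fix $m\ge1$, unit vectors $u_1,\dots,u_m$ and real numbers
$\eta_1,\dots,\eta_m$, and put
\[
\boxed{\ W_i:=\{x\in\HH:\innp{x,u_i}\le\eta_i\},\qquad
H_i:=\{x\in\HH:\innp{x,u_i}=\eta_i\}.\ }
\]
The set $\{1,\dots,m\}$ is the disjoint union of sets $I$ and $E$, either of which
may be empty. Let $C_i:=W_i$ for $i\in I$ and $C_i:=H_i$ for $i\in E$. Our standing
assumption and the operator under study are
\[
\boxed{\ C:=C_1\cap\dots\cap C_m\neq\varnothing,\qquad
T:=\Pro_{C_m}\cdots\Pro_{C_1},\ }
\]
where $\Pro$ denotes the metric projection. We call $T$ \emph{exact} if
$T^kx\to\Pro_Cx$ for every $x\in\HH$. The \emph{error constant} of a mapping
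$G:\HH\to\HH$ is
\[
\rho(G):=\sup_{x\notin C}\frac{\norm{Gx-\Pro_Cx}}{\norm{x-\Pro_Cx}}.
\]
Let $\Pi_iy:=y-\innp{y,u_i}u_i$, and let $M$ be the restriction of
$\Pi_m\cdots\Pi_1$ to $S:=\spn\{u_1,\dots,u_m\}$.

If all the sets are hyperplanes, then $T$ is exact and $\rho(T^k)=\norm{M^k}$; see
\cite[Chapter~9]{Deutsch} and \cite[Theorem~1]{YD}. With halfspaces exactness can
fail, and one normally turns to Dykstra's algorithm. Bauschke, Burachik, Herman and
Kaya \cite[Section~5]{BBHK} asked for further cases in which plain projections
suffice.

Ouyang \cite[Theorems~4.17 and~6.5]{Ouyang} treated $m=2$. For linearly independent
normals, it is shown there that $\Pro_{W_2}\Pro_{W_1}$ is exact precisely when
$\innp{u_1,u_2}\le0$, that $\Pro_{W_2}\Pro_{H_1}$ is always exact, and that
$\rho(T^k)\le|\innp{u_1,u_2}|^k$ in both situations. The proofs distinguish a number
of cases that would grow exponentially with $m$, and the extension to finitely many
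sets is posed as future work in \cite[Section~7]{Ouyang}. \emph{We carry out this
extension and find the best constants for large classes of systems.}

Put $V:=\spn\{u_e:e\in E\}$ and $v_i:=\Pro_{V^\perp}u_i$ for $i\in I$. For
$0\le j<i\le m$, let $Q_{j,i}$ be the product of the $\Pi_e$ with $e\in E$ and
$j<e<i$, the smallest index acting first. The system is \emph{irredundant} if some
point of $C$ satisfies all the inequalities strictly and no halfspace can be deleted
without changing $C$. This holds whenever $u_1,\dots,u_m$ are linearly independent,
but it also allows dependent normals and repeated hyperplanes. We prove four results.
\begin{itemize}
\item[\textbf{R1:}] By Theorem~\ref{thm:criterion}, for an irredundant system, $T$ is
exact if and only if
\begin{gather}
Q_{0,i}^*u_i=v_i\quad\text{for all }i\in I,\tag{A}\label{A}\\
\innp{v_i,v_j}\le\min\bigl\{0,\ \norm{v_j}^2\innp{u_i,Q_{j,i}u_j}\bigr\}
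\quad\text{for all $j<i$ in $I$ with $v_i,v_j$ linearly independent}.\tag{B}\label{B}
\end{gather}
The convergence is then linear, with an explicit constant.

\item[\textbf{R2:}] For halfspaces with $\innp{u_i,u_j}\le0$ whenever $i\ne j$,
Theorem~\ref{thm:words} computes the error constant of every finite product of the
$\Pro_{W_i}$, with arbitrary order and repetitions. For linearly independent normals,
\[
\rho(\Pro_{W_{i_n}}\cdots\Pro_{W_{i_1}})=\norm{\Pi_{i_n}\cdots\Pi_{i_1}|_S}.
\]

\item[\textbf{R3:}] Let the normals be linearly independent and let $T$ be exact.
Then $\rho(T^k)\le\norm{M}^k$. Theorem~\ref{thm:onesweep} gives $\rho(T)=\norm{M}$ if
the hyperplanes come first. Theorem~\ref{thm:ksweeps} gives $\rho(T^k)=\norm{M^k}$
for all $k\ge1$ if $\innp{u_i,u_j}\le0$ whenever $i\ne j$. For $m=2$ the constant is
always $|\innp{u_1,u_2}|^{2k-1}$.

\item[\textbf{R4:}] By Theorem~\ref{thm:hard}, deciding exactness is coNP-complete
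when redundant halfspaces are allowed. Hence, unless $\mathrm{P}=\mathrm{NP}$, no
criterion that can be checked in polynomial time covers all systems.
\end{itemize}

Several ingredients have known relatives. For halfspaces alone, the sufficiency of
$\innp{u_i,u_j}\le0$ is in essence the monotone convergence of Gauss--Seidel
iterations for complementarity problems with $Z$-matrices \cite[Chapter~5]{CPS}, and
we do not claim it as new. The same sign condition underlies isotone projection cones
\cite{NN} and the Langlands retraction \cite{Drinfeld}. Lemma~\ref{lem:andreev} is a
classical property of acute-angled polyhedra \cite{Andreev,Coxeter}. The new content
of R1 is the joint effect of hyperplanes, halfspaces and their order.
Example~\ref{ex:reverse} shows that a single hyperplane can reverse the sign rule.

The exponent $2k-1$ for two subspaces is due to Aronszajn and to Kayalar and Weinert
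\cite{KW}. Proposition~\ref{prop:sweep} adapts to inequalities the triangular-matrix
argument behind the Xu--Zikatanov identity \cite{XZ}; see also \cite{Mandel,YD}.
Park \cite{Park} recently extended that identity to composite quadratic problems,
including the dual form of Dykstra's algorithm, and compared nonlinear and linear
contraction factors for one sweep. One-sweep bounds of this type lead to $\norm{M}^k$.
Reaching $\norm{M^k}$ requires a different argument, given in Lemma~\ref{lem:key}.

Section~\ref{sec:aux} contains the preliminaries. We prove R2 in
Section~\ref{sec:half}, R1 and R3 in Section~\ref{sec:mixed}, and R4 in
Section~\ref{sec:hard}.

Some more notation is needed. We write $t^+:=\max\{t,0\}$, and an empty product of
operators is $\Id$. The \emph{slack} of constraint $i$ is
$s_i(x):=\eta_i-\innp{x,u_i}$. For $p\in C$, put $I(p):=\{i\in I:s_i(p)=0\}$ and let
$\Nor_Cp$ be the normal cone to $C$ at $p$. A family of vectors is \emph{obtuse} if
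any two members with different indices have nonpositive inner product. Finally,
$L:=\bigcap_{e\in E}H_e$, with $L=\HH$ if $E=\varnothing$, and for $i,j\in I$,
\[
h_{ij}:=\innp{v_i,v_j}=\innp{u_i,v_j},\qquad
b_{ij}:=\innp{u_i,Q_{j,i}u_j}\quad(j<i).
\]

\section{Auxiliary results}\label{sec:aux}

\subsection*{Cones and obtuse families}

The first fact combines the projection theorem with the theorems of Farkas and
Carath\'eodory, applied in the finite-dimensional space $S$.

\begin{fact}\label{fact:kkt}{\rm(See \cite[Chapter~7]{Schrijver}.)}
Let $p\in C$ and $x\in\HH$. Then $\Pro_Cx=p$ if and only if $x-p\in\Nor_Cp$, and
\[
\Nor_Cp=V+\sum_{i\in I(p)}\RR_+u_i=V+\sum_{i\in I(p)}\RR_+v_i.
\]
Every element of $\Nor_Cp$ can be written as $\sum_{i\in E\cup I(p)}\mu_iu_i$, where
$\mu_i\ge0$ for $i\in I(p)$ and the $u_i$ with $\mu_i\neq0$ are linearly independent.
\end{fact}

The next two facts are classical forms of the theorems of Stieltjes and of
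Perron--Frobenius.

\begin{fact}\label{fact:stieltjes}
Let $a_1,\dots,a_n$ be linearly independent and obtuse. If $y=\sum_j\lambda_ja_j$
satisfies $\innp{y,a_j}\ge0$ for all $j$, then $\lambda_j\ge0$ for all $j$.
Equivalently, the inverse of their Gram matrix has nonnegative entries.
\end{fact}

\begin{proof}
Put $y_\pm:=\sum_j(\pm\lambda_j)^+a_j$. Then
$0\le\innp{y,y_-}=\innp{y_+,y_-}-\norm{y_-}^2\le-\norm{y_-}^2$, so $y_-=0$.
\end{proof}

\begin{fact}\label{fact:perron}
Let $K$ be a closed convex cone that spans a nonzero Euclidean space, and let $X$ be a
symmetric positive semidefinite operator with $X(K)\subseteq K$. Then $K$ contains a
unit vector $z$ with $Xz=\norm{X}z$.
\end{fact}

\begin{proof}
We may assume $X\ne0$. The powers of $X/\norm{X}$ converge to the projector onto the
eigenspace of $\norm{X}$. This projector maps $K$ into $K$, and it does not vanish on
the spanning set $K$.
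\end{proof}

\subsection*{One sweep and best approximation mappings}

The \emph{sweep} from $x\in\HH$ is given by $x_0:=x$ and
\[
x_i:=\Pro_{C_i}x_{i-1}=x_{i-1}-d_iu_i,\qquad
d_i:=\begin{cases}(-s_i(x_{i-1}))^+,&i\in I,\\ -s_i(x_{i-1}),&i\in E.\end{cases}
\]
Thus $x_m=Tx$. Since projectors are firmly nonexpansive,
\begin{equation}\label{eq:fejer}
(\forall p\in C)\qquad\norm{x_i-p}^2\le\norm{x_{i-1}-p}^2-d_i^2.
\end{equation}
In particular, the sweep stays within distance $\norm{x-p}$ of $p$. Therefore
\begin{equation}\label{eq:local}
d_i=0\ \text{ for all }i\in I\smallsetminus I(p),
\quad\text{if $x$ is sufficiently close to $p\in C$}.
\end{equation}

Let $B$ be the $m\times m$ lower triangular matrix with $B_{ij}:=\innp{u_i,u_j}$ for
$j\le i$. Let $c$ be the maximum of $\norm{B^{\intercal}\mu}^2$ over all $\mu\in\RR^m$
such that $\norm{\sum_i\mu_iu_i}=1$ and the $u_i$ with $\mu_i\ne0$ are linearly
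independent. These $\mu$ form a finite union of compact sets, and $\mu=(1,0,\dots,0)$
shows that $c\ge1$. Set
\[
\gamma:=\sqrt{1-1/c}\in[0,1[\,.
\]

\begin{proposition}\label{prop:sweep}
We have $\rho(T)\le\gamma$. If $u_1,\dots,u_m$ are linearly independent, then
$\gamma=\norm{M}$.
\end{proposition}

\begin{proof}
Let $p:=\Pro_Cx$ and write $x-p=\sum_i\mu_iu_i$ as in Fact~\ref{fact:kkt}, with
$\mu_i:=0$ for the remaining indices. We have $(Bd)_i=\innp{x-x_i,u_i}$ and
$\mu_i\innp{p-x_i,u_i}=\mu_is_i(x_i)\ge0$. Hence
\[
\norm{x-p}^2=\sum_i\mu_i\innp{x-p,u_i}\le\innp{\mu,Bd}
\le\norm{B^{\intercal}\mu}\,\norm{d}\le\sqrt c\,\norm{x-p}\,\norm{d}.
\]
By \eqref{eq:fejer},
$\norm{Tx-p}^2\le\norm{x-p}^2-\norm{d}^2\le(1-1/c)\norm{x-p}^2$.

In the independent case, $U:\RR^m\to S:\mu\mapsto\sum_i\mu_iu_i$ is invertible and
$\sqrt c=\norm{B^{\intercal}U^{-1}}=\norm{(B^{-1}U^*)^{-1}}$. When
$\Pi_1,\dots,\Pi_m$ act in turn on $y\in S$, they subtract vectors $d_iu_i$ with
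$Bd=U^*y$. Thus $\norm{My}^2=\norm{y}^2-\norm{B^{-1}U^*y}^2$, which gives
$\norm{M}^2=1-1/c$.
\end{proof}

\begin{definition}{\rm\cite[Definition~3.1]{BOW}}
Let $\beta\in[0,1[\,$. A mapping $G:\HH\to\HH$ is a \emph{best approximation mapping
with constant $\beta$}, or \emph{$\beta$-BAM}, if its fixed point set $F$ is nonempty,
closed and convex, $\Pro_FG=\Pro_F$, and
$\norm{Gx-\Pro_Fx}\le\beta\norm{x-\Pro_Fx}$ for all $x$.
\end{definition}

\begin{corollary}\label{cor:bam}
$T$ is exact $\Leftrightarrow$ $\Pro_CT=\Pro_C$ $\Leftrightarrow$ $T$ is a
$\gamma$-BAM. In this case $\rho(T^k)\le\gamma^k$ for all $k\ge1$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:sweep}, the fixed point set of $T$ is $C$, and the second
equivalence follows. If $T$ is exact, then $\Pro_CTx=\lim_kT^{k+1}x=\Pro_Cx$.
Conversely, if $\Pro_CT=\Pro_C$, then iterating Proposition~\ref{prop:sweep} gives
$\rho(T^k)\le\gamma^k$.
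\end{proof}

\subsection*{Irredundant systems}

In this subsection the system is irredundant, and $\bar z\in C$ satisfies
$I(\bar z)=\varnothing$. Distinct indices $i,j\in I$ are \emph{adjacent} if
$I(p)=\{i,j\}$ for some $p\in C$. They are \emph{opposite} if $v_i,v_j$ are linearly
dependent. The two lemmas below are known polyhedral geometry; we prove them in the
form that we need.

\begin{lemma}\label{lem:poly}
Let $i\in I$.
\begin{enumerate}
\item\label{p1} There is $p_i\in C$ with $I(p_i)=\{i\}$, and $v_i\ne0$.
\item\label{p2} If $j$ is opposite to $i$, then $v_i$ is a negative multiple of $v_j$,
and no set $I(p)$ contains both indices. There is at most one such $j$.
\item\label{p3} If $y\in L\cap H_i$ and $s_j(y)\ge0$ for all $j$ adjacent to $i$, then
$y\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{p1}: Some point of $L$ violates only the inequality $i$. Let $p_i$ be the point
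where the segment from $\bar z$ to that point meets $H_i$. Since $s_i$ is not constant
on $L$, we have $v_i\ne0$.

\ref{p2}: If $v_i=\kappa v_j$, then $s_i-\kappa s_j$ is constant on $L$. The constant
is positive, as evaluation at $p_j$ shows. So $s_i$ and $s_j$ have no common zero on
$L$, and evaluation at $p_i$ gives $\kappa<0$. Two different indices opposite to $i$
would be opposite to each other with a positive factor, which is impossible.

\ref{p3}: Suppose that $J:=\{j\in I:s_j(y)<0\}$ is nonempty, and put
$f_j:=s_j/|s_j(y)|$ for $j\in J$. If $f_j=f_l$ on $L\cap H_i$ for distinct $j,l\in J$,
then $f_j=f_l+\theta s_i$ on $L$ for some $\theta\in\RR$. After exchanging $j$ and $l$
if necessary, $\theta\ge0$, and evaluation at $p_j$ gives a contradiction. Thus the
$f_j$ are distinct affine functions on $L\cap H_i$. We can therefore choose
$q\in L\cap H_i$ near $p_i$ such that $q\in C$, $I(q)=\{i\}$, and the numbers $f_j(q)$
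are distinct.

On the segment $(1-t)q+ty$, $0\le t<1$, the slack $s_j$ with $j\in J$ vanishes at
$t=f_j(q)/(1+f_j(q))$, and these times are distinct. The slacks with indices in
$I\smallsetminus(J\cup\{i\})$ stay positive. At the earliest of these times we obtain
$p\in C$ with $I(p)=\{i,j\}$ for some $j\in J$. This contradicts the hypothesis on $y$.
\end{proof}

\begin{lemma}\label{lem:andreev}
Suppose that $h_{ij}\le0$ for all adjacent $i,j$. Then any two distinct indices in $I$
are adjacent or opposite.
\end{lemma}

\begin{proof}
Let $i\ne j$ in $I$, $t:=s_i(p_j)/h_{ii}>0$ and $y:=p_j+tv_i\in L\cap H_i$. For $l$
adjacent to $i$ we have $s_l(y)=s_l(p_j)-th_{li}\ge0$. By Lemma~\ref{lem:poly}\ref{p3},
$y\in C$, so $0\le s_j(y)=-th_{ij}$. Hence the whole family $(v_i)_{i\in I}$ is obtuse.

Now let $v_i,v_j$ be linearly independent. Choose $\nu_i,\nu_j$ such that
$p:=\bar z+\nu_iv_i+\nu_jv_j$ lies in $H_i\cap H_j$. Fact~\ref{fact:stieltjes} gives
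$\nu_i,\nu_j\ge0$. Therefore $s_l(p)\ge s_l(\bar z)>0$ for
$l\in I\smallsetminus\{i,j\}$, so $p\in C$ and $I(p)=\{i,j\}$.
\end{proof}

\section{Compositions of projections onto finitely many halfspaces}\label{sec:half}

The hypothesis of this section is
\[
\boxed{\ E=\varnothing\ \text{ and }\ u_1,\dots,u_m\text{ are obtuse}.\ }
\]
Irredundancy is not required. Let $\mathcal J$ be the collection of nonempty sets
$J\subseteq I$ such that $(u_j)_{j\in J}$ is linearly independent. For
$J\in\mathcal J$ put
\[
S_J:=\spn\{u_j:j\in J\},\qquad N_J:=\sum_{j\in J}\RR_+u_j,\qquad
K_J:=\{y\in S_J:(\forall j\in J)\ \innp{y,u_j}\ge0\}.
\]
Also let $\Pi_j^+y:=y-\innp{y,u_j}^+u_j$.

\subsection*{Linearly independent normals}

\begin{lemma}\label{lem:cones}
Let $J\in\mathcal J$ and $j\in J$.
\begin{enumerate}
\item\label{c1} $K_J\subseteq N_J$, and $\innp{y,z}\ge0$ for $y\in N_J$ and $z\in K_J$.
\item\label{c2} $\Pi_j^+(N_J)\subseteq N_J$, $\Pi_j(K_J)\subseteq K_J$, and
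$\Pi_j^+=\Pi_j$ on $K_J$.
\item\label{c3} If $A:S_J\to S_J$ is a finite product of operators $\Pi_l$ with
$l\in J$, then there is a unit vector $z\in K_J$ with $A^*Az=\norm{A}^2z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{c1}: The inclusion is Fact~\ref{fact:stieltjes}, and the inequality follows from
the definitions.

\ref{c2}: If $y=\sum_{l\in J}\lambda_lu_l$ with all $\lambda_l\ge0$, then
$\innp{y,u_j}^+\le\lambda_j$, so $\Pi_j^+y\in N_J$. If $y\in K_J$, then
$\Pi_j^+y=\Pi_jy$, $\innp{\Pi_jy,u_j}=0$, and for $l\ne j$,
\begin{equation}\label{eq:push}
\innp{\Pi_jy,u_l}=\innp{y,u_l}-\innp{y,u_j}\innp{u_j,u_l}\ge\innp{y,u_l}.
\end{equation}

\ref{c3}: The adjoint $A^*$ is the reversed product, so $A^*A$ maps $K_J$ into itself.
The cone $K_J$ contains the basis dual to $(u_j)_{j\in J}$, hence spans $S_J$. Apply
Fact~\ref{fact:perron}.
\end{proof}

The next lemma is the main step. A halfspace projection does nothing at a point that
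already satisfies its inequality, and such steps might slow the method down. We show
that a worst starting point can be deformed so as to remove them without reducing the
relative error.

\begin{lemma}\label{lem:key}
Let $J\in\mathcal J$, $n\ge0$ and $i_1,\dots,i_n\in J$. Put
$\Phi:=\Pi^+_{i_n}\cdots\Pi^+_{i_1}$ and $\Lambda:=\Pi_{i_n}\cdots\Pi_{i_1}|_{S_J}$. Then
\[
\sigma:=\max_{y\in N_J\smallsetminus\{0\}}\frac{\norm{\Phi y}}{\norm{y}}=\norm{\Lambda}.
\]
\end{lemma}

\begin{proof}
The maximum exists because $\Phi$ is continuous and positively homogeneous. By
Lemma~\ref{lem:cones}, $\Phi=\Lambda$ on $K_J\subseteq N_J$, and $\Lambda$ attains its
norm on $K_J$. Hence $\sigma\ge\norm{\Lambda}$.

For $y\in N_J$, put $y_0:=y$ and $y_t:=\Pi^+_{i_t}y_{t-1}$. Call $t$ \emph{idle} for $y$
if $\innp{y_{t-1},u_{i_t}}<0$. Among all maximizers choose $y$ with the fewest idle
times, and let $\Theta$ be the set of these times. Define linear operators on $S_J$ by
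\[
A_0:=\Id,\qquad
A_t:=\begin{cases}A_{t-1},&t\in\Theta,\\ \Pi_{i_t}A_{t-1},&t\notin\Theta,\end{cases}
\qquad A:=A_n.
\]
Then $y_t=A_ty$ for all $t$, so $\sigma\le\norm{A}$. Take a unit vector $z\in K_J$ with
$A^*Az=\norm{A}^2z$. Every $A_tz$ lies in $K_J$, so
$\alpha_t:=\innp{A_{t-1}z,u_{i_t}}\ge0$ for all $t$.

\textbf{Case 1:} $\alpha_t=0$ for all $t\in\Theta$. By induction on $t$,
$A_tz=\Pi_{i_t}\cdots\Pi_{i_1}z$. Thus
$\sigma\le\norm{A}=\norm{Az}=\norm{\Lambda z}\le\norm{\Lambda}$, as required.

\textbf{Case 2:} $\alpha_t>0$ for some $t\in\Theta$. Set
\[
\tau:=\min\bigl\{-\innp{A_{t-1}y,u_{i_t}}/\alpha_t:\ t\in\Theta,\ \alpha_t>0\bigr\}>0,
\qquad y':=y+\tau z.
\]
By Lemma~\ref{lem:cones}\ref{c1}, $y'\in N_J$ and $\innp{y,z}\ge0$; in particular
$y'\ne0$. The number $\innp{A_{t-1}y',u_{i_t}}$ is nonnegative for $t\notin\Theta$,
nonpositive for $t\in\Theta$, and zero for at least one $t\in\Theta$. By induction,
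$y'_t=A_ty'$ for all $t$, and the idle times of $y'$ form a proper subset of $\Theta$.
Since $\norm{Ay}=\sigma\norm{y}$ and $A^*Az=\norm{A}^2z$,
\[
\norm{\Phi y'}^2-\sigma^2\norm{y'}^2
=\bigl(\norm{A}^2-\sigma^2\bigr)\bigl(2\tau\innp{y,z}+\tau^2\bigr)\ge0.
\]
So $y'$ is a maximizer with fewer idle times than $y$. Hence Case 2 cannot occur.
\end{proof}

\subsection*{Arbitrary obtuse normals}

\begin{theorem}\label{thm:words}
Let $i_1,\dots,i_n\in I$ and $G:=\Pro_{W_{i_n}}\cdots\Pro_{W_{i_1}}$. For
$J\in\mathcal J$, let $\Lambda_J:S_J\to S_J$ be obtained from
$\Pi_{i_n}\cdots\Pi_{i_1}$ by deleting the factors whose index is not in $J$. Then
\[
\Pro_CG=\Pro_C\qquad\text{and}\qquad\rho(G)=\max_{J\in\mathcal J}\norm{\Lambda_J}.
\]
In particular, $T$ is exact. If $u_1,\dots,u_m$ are linearly independent, then
$\rho(G)=\norm{\Lambda_I}$, and so $\rho(T^k)=\norm{M^k}$ for all $k\ge1$.
\end{theorem}

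\begin{proof}
Let $J\in\mathcal J$, $p\in C$ with $J\subseteq I(p)$, and $y\in N_J$. Then
$\Pro_C(p+y)=p$ by Fact~\ref{fact:kkt}. For $i\notin J$ we have $\innp{y,u_i}\le0$, so
$\Pro_{W_i}$ fixes $p+y$. For $i\in J$ we have $\Pro_{W_i}(p+y)=p+\Pi_i^+y\in p+N_J$.
Consequently
\begin{equation}\label{eq:reduce}
G(p+y)=p+\Phi_Jy\in p+N_J,
\end{equation}
where $\Phi_J$ is the ordered product of the $\Pi^+_{i_t}$ with $i_t\in J$. By
Fact~\ref{fact:kkt}, every $x\notin C$ has the form $p+y$ for some such $J$, $p$ and $y$.
Hence $\Pro_CG=\Pro_C$, and Lemma~\ref{lem:key} gives $\rho(G)\le\max_J\norm{\Lambda_J}$.

For equality it suffices to find, for each $J\in\mathcal J$, a point $p\in C$ with
$J\subseteq I(p)$. Take $q\in C$, and let $w\in S_J$ satisfy $\innp{w,u_j}=s_j(q)$ for
$j\in J$. Then $w\in K_J\subseteq N_J$, so $s_i(q+w)\ge s_i(q)\ge0$ for $i\notin J$.
Thus $p:=q+w$ will do.

Exactness of $T$ follows from Corollary~\ref{cor:bam}. Finally, if $I\in\mathcal J$,
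then $N_J\subseteq N_I$ and $\Phi_I=\Phi_J$ on $N_J$. Lemma~\ref{lem:key} therefore
gives $\norm{\Lambda_J}\le\norm{\Lambda_I}$ for every $J\in\mathcal J$.
\end{proof}

\section{Compositions of projections onto hyperplanes and halfspaces}\label{sec:mixed}

We return to arbitrary $E$ and arbitrary normals.

\subsection*{Characterization of exactness}

\begin{lemma}\label{lem:recursion}
Let $p\in C$ and consider the sweep from $x=p+y$. Then, for $i\in I$,
\begin{equation}\label{eq:d}
d_i=\Bigl(\innp{y,Q_{0,i}^*u_i}-s_i(p)-\sum_{j\in I,\,j<i}b_{ij}d_j\Bigr)^+.
\end{equation}
Moreover, $\Pro_CTx=p$ if and only if
\begin{equation}\label{eq:test}
\Pro_{V^\perp}y-\sum_{i\in I}d_iv_i\in\sum_{i\in I(p)}\RR_+v_i.
\end{equation}
\end{lemma}

\begin{proof}
For $e\in E$ we have $x_e-p=\Pi_e(x_{e-1}-p)$. Hence
$x_{i-1}-p=Q_{0,i}y-\sum_{j\in I,\,j<i}d_jQ_{j,i}u_j$, which gives \eqref{eq:d}. The
steps with index in $E$ move the point by vectors of $V$. So the left side of
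\eqref{eq:test} is $\Pro_{V^\perp}(Tx-p)$, and Fact~\ref{fact:kkt} applies.
\end{proof}

\begin{theorem}\label{thm:criterion}
Suppose that the system is irredundant. Then $T$ is exact if and only if \eqref{A} and
\eqref{B} hold. In that case $T$ is a $\gamma$-BAM and
\[
(\forall x\in\HH)(\forall k\ge1)\qquad\norm{T^kx-\Pro_Cx}\le\gamma^k\norm{x-\Pro_Cx}.
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:bam}, we must show that $\Pro_CT=\Pro_C$ is equivalent to
\eqref{A} and \eqref{B}. In Steps 1 and 2 we assume $\Pro_CT=\Pro_C$, so that
\eqref{eq:test} holds whenever $y\in\Nor_Cp$.

\textbf{Step 1: \eqref{A} is necessary.} Let $i\in I$ and take $p:=p_i$ from
Lemma~\ref{lem:poly}\ref{p1}. For small $y\in V$, \eqref{eq:local} and \eqref{eq:d} give
$d_i=\innp{y,Q_{0,i}^*u_i}^+$, while \eqref{eq:test} reads $-d_iv_i\in\RR_+v_i$. Hence
$d_i=0$. Applying this to $y$ and $-y$, we get $Q_{0,i}^*u_i\in V^\perp$. Each $\Pi_e$
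with $e\in E$ changes a vector by an element of $V$, so also $Q_{0,i}^*u_i-u_i\in V$.
Thus $Q_{0,i}^*u_i=v_i$.

\textbf{Step 2: \eqref{B} is necessary.} Let $j<i$ be adjacent, with $I(p)=\{i,j\}$. By
Lemma~\ref{lem:poly}\ref{p2}, $v_i$ and $v_j$ are linearly independent. Let
$\varepsilon>0$ be small. We use \eqref{eq:local}, \eqref{eq:d} and \eqref{A} for two
starting points.

For $y=\varepsilon v_i$, the coefficient of $v_j$ in \eqref{eq:test} is
$-d_j=-\varepsilon h_{ij}^+$. Hence $h_{ij}\le0$. For $y=\varepsilon v_j$ we have
$d_j=\varepsilon h_{jj}$, and the coefficient of $v_i$ in \eqref{eq:test} is
$-d_i=-\varepsilon(h_{ij}-b_{ij}h_{jj})^+$. Hence $h_{ij}\le b_{ij}h_{jj}$.

So the inequality in \eqref{B} holds for all adjacent pairs. By
Lemma~\ref{lem:andreev}, every pair occurring in \eqref{B} is adjacent.

\textbf{Step 3: a bound on the step lengths.} From now on assume \eqref{A} and
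\eqref{B}. Together with Lemma~\ref{lem:poly}\ref{p2}, \eqref{B} gives $h_{ij}\le0$ for
all $i\ne j$. Let $x\in\HH$, $p:=\Pro_Cx$ and $y:=x-p$. Write
$\Pro_{V^\perp}y=\sum_{j\in I}\lambda_jv_j$ with all $\lambda_j\ge0$ and $\lambda_j=0$
for $j\notin I(p)$. By \eqref{A}, $\innp{y,Q_{0,i}^*u_i}=\sum_{j\in I}h_{ij}\lambda_j$.
Dropping nonpositive terms in \eqref{eq:d}, we obtain
\begin{equation}\label{eq:dbound}
d_i\le\Bigl(h_{ii}\lambda_i+\sum_{j\in I,\,j<i}(h_{ij}\lambda_j-b_{ij}d_j)\Bigr)^+.
\end{equation}
Call $i\in I$ \emph{exceptional} if it has an opposite index $i'<i$ with
$\lambda_{i'}>0$. We claim that
\begin{equation}\label{eq:claim}
d_i\le h_{ii}\lambda_i\quad\text{for every $i\in I$ that is not exceptional}.
\end{equation}
We argue by induction. Let $i$ be not exceptional, and let $j<i$ in $I$. By
\eqref{eq:dbound}, it suffices to show that $h_{ij}\lambda_j-b_{ij}d_j\le0$.

Case 1: $j$ is opposite to $i$. Then $\lambda_j=0$, because $i$ is not exceptional. The
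only index opposite to $j$ is $i>j$, so $j$ is not exceptional. The induction hypothesis
gives $d_j=0$.

Case 2: $j$ is not opposite to $i$, and $j$ is exceptional. Let $j'<j$ be opposite to
$j$. Since $h_{ij}\le0$, $h_{ij'}\le0$ and $v_{j'}$ is a negative multiple of $v_j$, we
have $h_{ij}=0$. Then \eqref{B} gives $b_{ij}\ge0$, and the required inequality follows
from $d_j\ge0$.

Case 3: $j$ is neither opposite to $i$ nor exceptional. By the induction hypothesis,
$d_j\in[0,h_{jj}\lambda_j]$. By \eqref{B}, the affine function
$t\mapsto h_{ij}\lambda_j-b_{ij}t$ is nonpositive at both ends of this interval, hence
at $d_j$.

\textbf{Step 4: sufficiency.} The left side of \eqref{eq:test} is
$\sum_{i\in I}(\lambda_i-d_i)v_i$. If $i$ is not exceptional, then \eqref{eq:claim} and
$h_{ii}\le1$ give $0\le\lambda_i-d_i\le\lambda_i$; in particular, this coefficient
vanishes unless $i\in I(p)$. If $i$ is exceptional, then its opposite $i'$ belongs to
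$I(p)$, and $\lambda_i=0$ by Lemma~\ref{lem:poly}\ref{p2}. The corresponding term is
$-d_iv_i\in\RR_+v_{i'}$. Thus \eqref{eq:test} holds, that is, $\Pro_CTx=\Pro_Cx$.
\end{proof}

For halfspaces alone, both sides of the dichotomy in \cite[Theorem~4.17]{Ouyang} extend
to all $m$.

\begin{corollary}\label{cor:half}
Suppose that $E=\varnothing$.
\begin{enumerate}
\item\label{h1} If the system is irredundant, then $T$ is exact if and only if
$u_1,\dots,u_m$ are obtuse.
\item\label{h2} If $u_1,\dots,u_m$ are linearly independent, then $T(\HH)\subseteq C$ if
and only if $\innp{u_i,u_j}\ge0$ for all $i,j$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{h1}: Here $v_i=u_i$ and $Q_{j,i}=\Id$. Apply Theorem~\ref{thm:criterion} and
Lemma~\ref{lem:poly}\ref{p2}.

\ref{h2}: If all the inner products are nonnegative, then no step decreases any slack.
Hence $s_i(Tx)\ge s_i(x_i)\ge0$ for all $i$. Conversely, let $j<i$ and
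$g:=\innp{u_i,u_j}<0$. Take $p\in C$ with $I(p)=\{i,j\}$, and let
$x:=p+\varepsilon\Pi_ju_i$ with $\varepsilon>0$ small. By \eqref{eq:local}, the only
nonzero step length is $d_i=\varepsilon(1-g^2)$. So $s_j(Tx)=d_ig<0$.
\end{proof}

\begin{example}\label{ex:reverse}
In $\RR^3$ take $E=\{1\}$, $I=\{2,3\}$, all $\eta_i=0$, and
\[
u_1=(0,0,1),\qquad u_2=(1,0,1)/\sqrt2,\qquad u_3=(0,1,\pm1)/\sqrt2.
\]
Both signs give $C=\RR_-\times\RR_-\times\{0\}$. Condition \eqref{A} holds, $h_{32}=0$,
and $b_{32}=\innp{u_2,u_3}=\pm\frac12$. Hence $T$ is exact for the sign with
$\innp{u_2,u_3}>0$, and not exact for the sign with $\innp{u_2,u_3}<0$. Indeed, in the
latter case $x=(1,0,0)$ gives $Tx=(\frac12,-\frac14,-\frac14)$, so
$\Pro_CTx=(0,-\frac14,0)\ne0=\Pro_Cx$.
\end{example}

\subsection*{Sharp constants for linearly independent normals}

For the rest of this section,
\[
\boxed{\ u_1,\dots,u_m\text{ are linearly independent}.\ }
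\]
Then the system is irredundant, the $v_i$ are linearly independent, and
$\gamma=\norm{M}$. All the $H_i$ have a common point, so in the proofs we translate and
assume $\eta_1=\dots=\eta_m=0$.

\begin{theorem}\label{thm:onesweep}
Suppose that $T$ is exact and that every index of $E$ precedes every index of $I$. Then
$\rho(T)=\norm{M}$. Thus $\norm{M}$ is the smallest constant with which $T$ is a BAM.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sweep}, only $\rho(T)\ge\norm{M}$ needs proof. This is clear if
$I=\varnothing$, so let $I\neq\varnothing$. Put $Z:=\spn\{v_i:i\in I\}$, so that $S$ is
the orthogonal sum of $V$ and $Z$. Let $\Gamma:=(h_{ij})_{i,j\in I}$, and let $B_I$ be
the principal submatrix of $B$ indexed by $I$. Its entries below the diagonal are the
$b_{ij}$. The operator $Q:=Q_{0,i}$ does not depend on $i\in I$.

Let $w\in V$ and $z=\sum_{j\in I}\lambda_jv_j$. Then $Q(w+z)=Qw+z$ with $Qw\in V$, and
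\eqref{A} gives $\innp{Qw+z,u_i}=(\Gamma\lambda)_i$. So the remaining factors $\Pi_i$
subtract vectors $d_iu_i$ with $B_Id=\Gamma\lambda$, and
\begin{equation}\label{eq:split}
\norm{M(w+z)}^2=\norm{Qw}^2+\norm{z}^2-\norm{d}^2=\norm{Mw}^2+\norm{Mz}^2.
\end{equation}
Hence $M$ attains its norm on $V$ or on $Z$. If $d$ and $\lambda$ have nonnegative
entries, then $T(w+z)=M(w+z)$ and $\Pro_C(w+z)=0$. Taking $z=0$ gives
$\rho(T)\ge\norm{M|_V}$.

On $Z$ we have $\norm{z}^2=\innp{d,Xd}$ with $X:=B_I^{\intercal}\Gamma^{-1}B_I$. By
\eqref{eq:split}, $\norm{Mz}/\norm{z}$ is maximal when $d\neq0$ and $Xd=\norm{X}d$. Let
$D$ be the diagonal matrix with entries $1/h_{jj}$, and put $Y:=B_I-\Gamma D$. The
diagonal of $Y$ vanishes, and its other entries are nonnegative by \eqref{B}. By
Fact~\ref{fact:stieltjes}, $\Gamma^{-1}B_I=D+\Gamma^{-1}Y$ has nonnegative entries.
Since $B_I^{\intercal}=D\Gamma+Y^{\intercal}$,
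\[
X=DB_I+Y^{\intercal}\Gamma^{-1}B_I.
\]
Thus $X$ is nonnegative on and above its diagonal, and by symmetry everywhere.
Fact~\ref{fact:perron} provides a nonnegative unit vector $d$ with $Xd=\norm{X}d$. Then
$\lambda=\Gamma^{-1}B_Id$ is nonnegative as well. Therefore $\rho(T)\ge\norm{M|_Z}$.
\end{proof}

In the next theorem, the signs of the normals $u_e$ with $e\in E$ may be chosen freely,
since replacing $(u_e,\eta_e)$ by $(-u_e,-\eta_e)$ changes neither $T$ nor $M$.

\begin{theorem}\label{thm:ksweeps}
Suppose that $T$ is exact and that $u_1,\dots,u_m$ are obtuse. Then
$\rho(T^k)=\norm{M^k}$ for every $k\ge1$. In particular, $\rho(T^k)^{1/k}$ converges to
the spectral radius of $M$.
\end{theorem}

\begin{proof}
Put $\widetilde T:=\Pro_{W_m}\cdots\Pro_{W_1}$ and
$\widetilde C:=W_1\cap\dots\cap W_m$. The results of Section~\ref{sec:half} apply to
this system. Let $K:=K_{\{1,\dots,m\}}$.

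\textbf{Step 1: the lower bound.} By Lemma~\ref{lem:cones} and Fact~\ref{fact:kkt},
$T^k=M^k$ and $\Pro_C=0$ on $K$, and $M^k$ attains its norm on $K$. Hence
$\rho(T^k)\ge\norm{M^k}$.

\textbf{Step 2: a consequence of \eqref{A}.} Let $E_0$ be the set of $e\in E$ such that
$\innp{u_e,u_f}<0$ for some $f\in E$. We claim that
\begin{equation}\label{eq:structure}
i\in I,\ e\in E,\ \innp{u_i,u_e}\ne0\quad\Longrightarrow\quad e<i\ \text{ and }\ e\notin E_0.
\end{equation}
Consider the cone of all $y\in\HH$ with $\innp{y,u_f}\ge0$ for every $f\in E$. Say that
such a $y$ \emph{charges} $f\in E$ if $\innp{y,u_f}>0$. By the computation in
\eqref{eq:push}, each $\Pi_f$ with $f\in E$ preserves this cone. Moreover, if $y$ charges
$f$, then $\Pi_gy$ charges $f$ for every $g\in E\smallsetminus\{f\}$, and $\Pi_fy$
charges every $g\in E$ with $\innp{u_f,u_g}<0$. In particular, the property of charging
some index of $E_0$ is never lost.

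Now $-u_i$ lies in the cone and charges $e$, whereas $Q_{0,i}^*(-u_i)=-v_i$ charges no
index. Hence $\Pi_e$ is a factor of $Q_{0,i}^*$, and $e\notin E_0$. This proves
\eqref{eq:structure}.

\textbf{Step 3: the upper bound.} Put $V_0:=\spn\{u_e:e\in E_0\}$. By
\eqref{eq:structure}, every normal with index outside $E_0$ lies in $V_0^\perp$. So for
$w\in V_0$ and $x\in V_0^\perp$,
\[
T^k(w+x)=M^kw+T^kx,\qquad M^kw\in V_0,\qquad T^kx\in V_0^\perp,\qquad
\Pro_C(w+x)=\Pro_Cx\in V_0^\perp.
\]
By Pythagoras' theorem, it suffices to prove the bound for $x\in V_0^\perp$.

Let $e\in E\smallsetminus E_0$. By \eqref{eq:structure}, $u_e$ is orthogonal to
$u_1,\dots,u_{e-1}$. Hence $\Pi_e$ commutes with $\Pro_{C_1},\dots,\Pro_{C_{e-1}}$, and
$T\Pi_e=T$. These $u_e$ are mutually orthogonal, and applying all the corresponding
$\Pi_e$ to $x$ gives $x':=\Pro_{V^\perp}x$. Thus $Tx=Tx'$.

Along all the sweeps of $\widetilde T$ from $x'$, the inequalities
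$\innp{\cdot,u_e}\ge0$, $e\in E$, remain valid. Indeed, each step subtracts a
nonnegative multiple of some $u_t$. This cannot decrease $\innp{\cdot,u_e}$ if $t\ne e$,
and it makes $\innp{\cdot,u_e}$ zero if $t=e$. At such points $\Pro_{W_e}=\Pro_{H_e}$.
Therefore $T^kx=T^kx'=\widetilde T^kx'$ for all $k\ge1$. Both operators are exact, so
$p:=\Pro_Cx=\Pro_{\widetilde C}x'$. Since $p\in V^\perp$, Theorem~\ref{thm:words} gives
\[
\norm{T^kx-p}\le\norm{M^k}\,\norm{x'-p}\le\norm{M^k}\,\norm{x-p}.
\]
The last assertion of the theorem is Gelfand's formula.
\end{proof}

We close the section by specializing to the setting of \cite{Ouyang}.

\begin{corollary}\label{cor:two}
Let $m=2$, with $u_1,u_2$ linearly independent. Then $\gamma=|\innp{u_1,u_2}|$, and:
\begin{enumerate}
\item $\Pro_{W_2}\Pro_{W_1}$ is exact if and only if $\innp{u_1,u_2}\le0$;
\item $\Pro_{W_2}\Pro_{H_1}$ and $\Pro_{H_2}\Pro_{H_1}$ are exact;
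\item $\Pro_{H_2}\Pro_{W_1}$ is exact if and only if $\innp{u_1,u_2}=0$.
\end{enumerate}
Whenever $T$ is exact, $\rho(T^k)=\gamma^{2k-1}$ for every $k\ge1$.
\end{corollary}

\begin{proof}
The three statements are instances of Theorem~\ref{thm:criterion}. In each exact case
the normals are obtuse, possibly after changing the sign of a hyperplane normal. So
$\rho(T^k)=\norm{M^k}$ by Theorem~\ref{thm:ksweeps}. On the plane $S$, the operator
$\Pi_i$ is the projector onto the span of a unit vector $a_i$, and
$|\innp{a_1,a_2}|=|\innp{u_1,u_2}|$. Hence
$M^ky=\innp{a_1,a_2}^{2k-1}\innp{y,a_1}a_2$, which gives both $\gamma=\norm{M}$ and
$\norm{M^k}$.
\end{proof}

\section{Systems with redundant halfspaces}\label{sec:hard}

In this section the input is an ordered, consistent list of linear equations and
inequalities with rational coefficients in a Euclidean space. The normals need not have
unit length, since scaling does not change the projectors. We use the following fact.

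\begin{fact}\label{fact:maxcut}{\rm\cite{GJS}}
Given a simple graph and an integer $\kappa\ge1$, it is NP-complete to decide whether
the graph has a cut with more than $\kappa$ edges.
\end{fact}

\begin{theorem}\label{thm:hard}
Deciding whether $T$ is exact is coNP-complete. This remains true if $C$ is a ray and
some point of $C$ satisfies all the inequalities strictly.
\end{theorem}

\begin{proof}
\textbf{Step 1: membership in coNP.} By Corollary~\ref{cor:bam}, $T$ is not exact if and
only if there are points $x_0,\dots,x_m,p,p'$ with
\[
x_i=\Pro_{C_i}x_{i-1}\quad(1\le i\le m),\qquad p=\Pro_Cx_0,\qquad p'=\Pro_Cx_m,\qquad p\ne p'.
\]
By Fact~\ref{fact:kkt}, each projection relation is expressed by linear equations and
inequalities in the points and in multipliers, together with conditions of the form
``this multiplier or this slack vanishes''. A certificate selects one alternative in each
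of these polynomially many conditions. It also selects a coordinate in which $p$ and $p'$
differ, and the sign of the difference. What remains is a rational linear system with one
strict inequality, whose solvability is decidable in polynomial time
\cite[Chapter~13]{Schrijver}.

\textbf{Step 2: the construction.} Let a graph without isolated vertices and an integer
$\kappa\ge1$ be given. Replace every edge by two opposite arcs. The coordinates are a real
number $\xi$ and a vector $z$ with two entries for each arc $a$: the entry $z_a^-$ is
attached to the tail of $a$, and $z_a^+$ to its head. Put $\ell(z):=\sum_a(z_a^+-z_a^-)$.
List the following groups of constraints in this order.
\begin{enumerate}[label=(\arabic*)]
\item The inequalities $z_a^\pm\le1$ and $-z_a^\pm\le1$, for all arcs $a$.
\item For each vertex, with attached entries $z_1,\dots,z_r$, the equations
$z_1+\dots+z_l-lz_{l+1}=0$ for $1\le l<r$.
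\item The inequalities $z_a^--z_a^+\le1$, for all arcs $a$.
\item The inequality $\xi\le0$.
\item The inequality $\xi+\ell(z)\le\kappa$.
\item The equations $z_a^\pm=0$, for all arcs $a$.
\end{enumerate}
This system has polynomial size. Its solution set is the ray $C=\{(\xi,0):\xi\le0\}$, and
$(-1,0)$ satisfies every inequality strictly.

\textbf{Step 3: one sweep.} Group (1) clips each entry of $z$ to $[-1,1]$. The normals in
group (2) are mutually orthogonal, so this group replaces the entries attached to each
vertex $\nu$ by their mean $\zeta_\nu\in[-1,1]$. Every choice of the numbers
$\zeta_\nu\in[-1,1]$ arises from some starting point.

The inequalities in group (3) involve disjoint pairs of entries. Each of them replaces
$z_a^+-z_a^-$ by $\max\{z_a^+-z_a^-,-1\}$. Since
$\max\{\delta,-1\}+\max\{-\delta,-1\}=(|\delta|-1)^+$, after group (3) we have
\[
\ell(z)=f(\zeta):=\sum_{\text{edges }\{\nu,\nu'\}}\bigl(|\zeta_\nu-\zeta_{\nu'}|-1\bigr)^+.
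\]
The function $f$ is convex, and at a vector with entries $\pm1$ it equals the size of the
corresponding cut. Its maximum over the cube is therefore the size of a maximum cut.

If no cut has more than $\kappa$ edges, then constraint (5) never moves the point. Thus
$T(\xi,z)=(\min\{\xi,0\},0)=\Pro_C(\xi,z)$, and $T$ is exact. Otherwise, choose $x=(0,z)$
such that $f(\zeta)>\kappa$. Constraint (5) then makes $\xi$ negative, so $Tx\in C$ and
$Tx\ne0=\Pro_Cx$. Thus $T$ is not exact. Fact~\ref{fact:maxcut} completes the proof.
\end{proof}

\section{Conclusion and future work}

For irredundant systems of halfspaces and hyperplanes, exactness of cyclic projections is
decided by one vector equation for each halfspace and at most two scalar inequalities for
each pair of halfspaces. For general systems the question is coNP-complete. For exact
systems with linearly independent obtuse normals, the worst-case error after $k$ sweeps
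equals that of the corresponding hyperplanes.

One quantitative question remains open here. For exact mixed systems with linearly
independent normals that cannot be made obtuse, we have proved $\rho(T^k)\le\norm{M}^k$,
with equality for $k=1$ when the hyperplanes come first. We have not determined
$\rho(T^k)$ in the remaining cases. The proof of Lemma~\ref{lem:key} needs a cone that is
invariant under the individual linear projections, and conditions \eqref{A} and \eqref{B}
do not appear to supply one.

\end{document}
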